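\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Iterative Neural Networks with Linearly Stable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
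\maketitle

\begin{abstract}
An iterative neural network with proximal activations is known to converge to a unique fixed point when the product of the norms of its weights is below one. We ask for the weakest condition on the weights with this consequence. For two layers we show that it suffices to have $\sup|\ip{W_1u}{v}\ip{W_2v}{u}|<1$ over complex unit vectors. This gives geometric convergence for all activations and biases, even for networks that are not nonexpansive in any norm. For weight matrices shared by two copies of the state, the condition is also necessary, already for linear activations. Thus Kalman's conjecture, which is false in general, holds for these networks. We prove the same for $n\ge36$ layers and $2\lfloor\sqrt n\rfloor$ copies, and locate the threshold within a factor $\cos^n(\pi/2n)$ at the remaining depths. An example shows that linear activations on a single copy do not decide convergence.
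\end{abstract}

\section{Introduction}

A recurrent network applies one map repeatedly, and one would like to tell from its weights whether the iteration settles down. In the Hilbert space model of Combettes and Pesquet \cite{CP1}, the activations are arbitrary proximal operators fixing the origin. Piotrowski and Rykaczewski \cite{PR} showed that in this model $\prod_i\|W_i\|<1$ forces convergence to a unique fixed point, whatever the activations and biases. Weaker sufficient conditions come from Lipschitz certificates \cite{CP2,Fazlyab}, from contraction in weighted norms \cite{Revay,Gokhale}, and from a search for O'Shea--Zames--Falb multipliers \cite{OShea,ZF,Pauli}. Here we look for the weakest condition.

Linear activations give a necessary condition. The assertion that such a linear test is also sufficient is known in control theory as Kalman's conjecture, and in discrete time it fails already for systems of order two \cite{Heath}. The exactness result closest to ours is due to Kharitenko and Scherer \cite{KS}. For a loop with one nonlinearity, they show that uniform stability of arbitrarily many coupled copies is equivalent to the existence of a multiplier. This does not say when a multiplier exists, and in their example multipliers cease to exist well before linear stability is lost. For a single copy the equivalence itself fails \cite{Kh}.

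We show that the cyclic arrangement of the layers closes the gap between the linear test and the multiplier test for $n=2$ and for $n\ge36$. (The case $n=1$ is the classical circle criterion.) The linear test provides, at each frequency, a weighting of the layers. Our two main steps are that this weighting can be made to vary slowly with the frequency, and that a slowly varying weighting can be replaced by multipliers. For two layers the first step gives Lipschitz constant $1$, which is just the constant that Wirtinger's inequality allows in the second. For $3\le n\le35$ we obtain the threshold only up to an explicit factor.

\section{Preliminaries}

\subsection{Operators in Hilbert spaces}

Let $\HH$ be a real Hilbert space and let $\KK=\HH+\I\HH$ be its complexification, with inner product linear in the first argument. Operators are extended to complexifications, and entrywise to the direct sums $\HH^c$ and $\KK^r$, without change of notation. With the inner product $\re\ip{\cdot}{\cdot}$, the space $\KK^r$ is $\HH^{2r}$. For $F\in\R^n$ we write $|F|$ for the Euclidean norm and $e^F:=(e^{F_1},\dots,e^{F_n})$.

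\subsection{Convex analysis}

As in \cite{CP1}, $\mathcal A(\HH)$ is the set of operators $\prox_\phi=(I+\partial\phi)^{-1}$, where $\phi\colon\HH\to(-\infty,+\infty]$ is proper, convex, lower semicontinuous and minimal at $0$. Its linear members are the self-adjoint operators $P$ with $0\preceq P\preceq I$. Every $\sigma\in\mathcal A(\HH)$ vanishes at $0$ and is \emph{firmly nonexpansive}:
\begin{equation}\label{firm}
\|\sigma(y)-\sigma(y')\|^2\le\ip{y-y'}{\sigma(y)-\sigma(y')}.
\end{equation}

\begin{fact}[{\cite[Corollaries 25.5 and 23.37]{BC}}]\label{zero}
Let $A$ be maximally monotone on $\HH$, and let $T$ be a bounded linear operator with $\ip{Tx}{x}\ge\varepsilon\|x\|^2$ for some $\varepsilon>0$. Then $A+T$ has exactly one zero.
\end{fact}

\begin{fact}\label{danskin}
Let $X$ be compact and let $Q(t,p)$ and $\partial_tQ(t,p)$ be continuous on $\R\times X$. If $\partial_tQ(0,p)<0$ at every maximizer $p$ of $Q(0,\cdot)$, then $\max Q(t,\cdot)<\max Q(0,\cdot)$ for all small $t>0$.
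\end{fact}

\noindent Indeed, for small $t$ the derivative is negative on a neighbourhood of the maximizers, and outside that neighbourhood $Q(0,\cdot)$ is bounded away from its maximum.

\section{Setting}

\begin{assumption}
$\HH_1,\dots,\HH_n$ are nonzero real Hilbert spaces with complexifications $\KK_i$. Layer indices are read modulo $n$, so that $\HH_0=\HH_n$. The weights $W_i\colon\HH_{i-1}\to\HH_i$ are fixed bounded linear operators.
\end{assumption}

\begin{definition}
A \emph{network on $c$ copies} is a map $g=g_n\circ\dots\circ g_1\colon\HH_0^c\to\HH_0^c$, where
\[
g_i(x)=\sigma_i(W_ix+b_i),\qquad \sigma_i\in\mathcal A(\HH_i^c),\quad b_i\in\HH_i^c.
\]
Its set of fixed cycles is $\mathcal F:=\{(x_1,\dots,x_n)\mid x_i=g_i(x_{i-1})\text{ for all }i\}$.
\end{definition}

\noindent For $c=1$ this is the model of \cite{CP1,PR}. For $c>1$ it is the same model with the weights shared among $c$ positions, which the activations may couple.

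For $v=(v_1,\dots,v_n)$ with $v_i\in\KK_i^r$, put
\[
m_i(v):=\|v_i\|^2,\qquad z_i(v):=\ip{W_iv_{i-1}}{v_i}.
\]

\begin{definition}
The \emph{cyclic numerical radius} of the weights is $\nu:=\nu_{\lfloor\sqrt n\rfloor}$, where
\[
\nu_r:=\sup\Big\{\prod_{i=1}^n|\ip{W_iu_{i-1}}{u_i}|\ \Big|\ u_i\in\KK_i^r,\ \|u_i\|=1,\ u_0=u_n\Big\}.
\]
\end{definition}

\noindent Clearly $\nu\le\prod_i\|W_i\|$. For $n=1$, $\nu$ is the numerical radius of $W_1$. In general $\nu_1^{1/n}$ is the radius of the block numerical range \cite{TW} of the cyclic operator $(x_i)_i\mapsto(W_ix_{i-1})_i$. The choice $r=\lfloor\sqrt n\rfloor$ comes from the rank reduction of Barvinok and Pataki \cite{Barvinok,Pataki}.

\begin{lemma}\label{rank}
$\nu_r\le\nu$ for every $r$.
\end{lemma}

\begin{proof}
Let $u_i\in\KK_i^r$ be unit vectors with $z_i(u)=\alpha_ie^{\I\psi_i}$ and $\alpha_i>0$, and let $0<\beta<1$. The Hermitian forms $Q_i(v)=\re(e^{-\I\psi_i}z_i(v))-\beta\alpha_im_i(v)$ are positive at $u$ and additive over the copies $u^1,\dots,u^r$ that make up $u$. Define Hermitian $r\times r$ matrices $T_i$ by $\xi^*T_i\xi=Q_i(\sum_a\xi_au^a)$.

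If $r^2>n$, there is a Hermitian $E\neq0$ with $\tr(T_iE)=0$ for all $i$. For a suitable real $s$ the matrix $I-sE$ is positive semidefinite and singular, so it equals $\sum_{b=1}^{r-1}\xi^b(\xi^b)^*$. The vector $v$ with the $r-1$ copies $\sum_a\xi^b_au^a$ then has $Q_i(v)=\tr T_i=Q_i(u)$.

Repeating this step, we reach a vector $v$ with at most $\sqrt n$ copies and $|z_i(v)|>\beta\alpha_im_i(v)$ for all $i$. No $v_i$ vanishes, and normalizing gives $\nu\ge\beta^n\prod_i\alpha_i$. Let $\beta\to1$.
\end{proof}

Let $\ZZ\subset\R^n\times\mathbb C^n$ be the closure of the set of all points $p=(m(v),z(v))$, with $r$ arbitrary. Concatenating copies shows that $\ZZ$ is a convex cone. By the Cauchy--Schwarz inequality and Lemma \ref{rank}, its points satisfy
\begin{equation}\label{Z1}
|z_i|^2\le\|W_i\|^2m_{i-1}m_i,\qquad \prod_i|z_i|\le\nu\prod_im_i.
\end{equation}
Hence $\ZZ_1:=\{p\in\ZZ\mid\sum_im_i=1\}$ is compact and convex. Since the weights are real, $\ZZ$ is invariant under $z\mapsto\bar z$. Replacing $v_i$ by $a_iv_i$ shows that it is invariant under
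\begin{equation}\label{Z2}
(m_i,z_i)\mapsto(a_i^2m_i,\ a_{i-1}a_iz_i),\qquad a\in(0,\infty)^n,
\end{equation}
and unimodular factors give invariance under
\begin{equation}\label{Z3}
(m_i,z_i)\mapsto(m_i,\ e^{\I\psi_i}z_i),\qquad \textstyle\sum_i\psi_i\in2\pi\mathbb Z.
\end{equation}

\begin{definition}
A vector $\lambda\in\R^n$ is a \emph{certificate at frequency $\theta$} if
\[
\sum_i\lambda_i\big(\re(e^{-\I\theta/n}z_i)-m_i\big)<0\qquad\text{for all }p\in\ZZ_1.
\]
We denote by $\mathcal U$ the set of continuous $\lambda\colon[0,\pi]\to\R^n$ such that $\lambda(\theta)$ is a certificate at $\theta$ for every $\theta$. A \emph{multiplier} is a finite nonnegative combination of the functions $1$ and $1-\cos l\theta$, $l=1,2,\dots$.
\end{definition}

\noindent By compactness, $\mathcal U$ is an open convex cone in $C([0,\pi],\R^n)$. By conjugation, a certificate at $\theta$ is also one at $-\theta$. Certificates play the role of the frequency-dependent scalings of Doyle \cite{Doyle}.

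\begin{lemma}\label{start}
If $\gamma>\nu^{1/n}$, there is $\lambda\in(0,\infty)^n$ with $\sum_i\lambda_i(\re z_i-\gamma m_i)<0$ on $\ZZ_1$.
\end{lemma}

\begin{proof}
Suppose that $p\in\ZZ_1$ has $\re z_i\ge\gamma m_i$ for all $i$. By \eqref{Z1}, $m_{i-1}=0$ implies $m_i=0$. So all $m_i$ are positive, and \eqref{Z1} gives $\gamma^n\le\nu$, a contradiction. Thus the compact convex set $\{(\re z_i-\gamma m_i)_i\mid p\in\ZZ_1\}$ misses $[0,\infty)^n$. Strict separation gives the inequality with $\lambda_i\ge0$, and a small perturbation makes every $\lambda_i$ positive.
\end{proof}

We need the multiplier criterion of \cite{OShea,ZF} in the following form. We include its proof, which uses the continuation argument of Megretski and Rantzer \cite{MR}.

\begin{theorem}\label{ozf}
Suppose that $(M_1,\dots,M_n)\in\mathcal U$ for some multipliers $M_i$. Then there are $C>0$ and $\rho\in(0,1)$ such that, for every network $g$ on any number of copies and every fixed point $\bar x$ of $g$,
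\begin{equation}\label{rate}
\|g^k(x)-\bar x\|\le C\rho^k\|x-\bar x\|\qquad\text{for all }x\text{ and all }k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
After translating the fixed cycle to the origin, we may assume that $\bar x=0$, that $b_i=0$, and that the $\sigma_i$ satisfy \eqref{firm} and vanish at $0$. Nothing else about them is used.

Suppose first that the orbit of $x$ is square summable. Put $x_i(k)=g_i\circ\dots\circ g_1(g^k(x))$ for $k\ge0$, and $x_i(k)=0$ for $k<0$. Then $x_i(k)=\sigma_i(y_i(k))$ for all $k\in\mathbb Z$, where
\[
y_1(k)=W_1x_n(k-1)+\delta_{k0}W_1x,\qquad y_i(k)=W_ix_{i-1}(k)\quad(2\le i\le n).
\]
Let $\hat x_i(\theta)=\sum_kx_i(k)e^{-\I k\theta}$, define $\hat y_i$ likewise, and set $f_i=\re\ip{\hat y_i-\hat x_i}{\hat x_i}$. Sum \eqref{firm} over the pairs $(y_i(k),0)$, and then over the pairs $(y_i(k),y_i(k+l))$. By Parseval's identity, $f_i$ and $(1-\cos l\theta)f_i$ have nonnegative integrals over $[-\pi,\pi]$. Hence so does $M_if_i$.

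On the other hand, \eqref{Z3} allows us to spread the factor $e^{-\I\theta}$ in $\hat y_1$ evenly over the layers. So for some $\varepsilon>0$, depending only on the weights and the $M_i$,
\[
\sum_iM_if_i\le-\varepsilon\sum_i\|\hat x_i\|^2+\|M_1\|_\infty\|W_1x\|\,\|\hat x_1\|.
\]
Integrating and using the Cauchy--Schwarz inequality, we obtain
\[
V(x):=\sum_{k\ge0}\|g^k(x)\|^2\le K\|x\|^2,\qquad K:=2+\varepsilon^{-2}\|M_1\|_\infty^2\|W_1\|^2.
\]
If all orbits are square summable, then $V(g(x))=V(x)-\|x\|^2\le(1-1/K)V(x)$. This gives \eqref{rate} with $C^2=K$ and $\rho^2=1-1/K$.

It remains to prove square summability. For $s\in[0,1]$ let $g_{[s]}$ have the activations $s\sigma_i$, which also satisfy \eqref{firm}. Fix $k_0$ with $C\rho^{k_0}\le1/2$. Changing one layer at a time gives
\[
\|g_{[s]}^{k_0}(x)-g_{[s']}^{k_0}(x)\|\le K'|s-s'|\,\|x\|,\qquad K':=nk_0\prod_i\|W_i\|^{k_0}.
\]
If all orbits of $g_{[s]}$ are square summable and $K'|s-s'|\le1/4$, then $\|g_{[s']}^{k_0}(x)\|\le\frac34\|x\|$, so all orbits of $g_{[s']}$ are square summable. Finitely many such steps lead from $g_{[0]}=0$ to $g_{[1]}=g$.
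\end{proof}

\section{Results}

Our main result replaces the product of the norms by $\nu$.

\begin{theorem}\label{main}
\begin{enumerate}
\item Suppose that $n\le2$ or $n\ge36$, and that
\begin{equation}\label{cond}
\nu<1.
\end{equation}
Then every network, on any number of copies, has a unique fixed point $\bar x$ and satisfies \eqref{rate}, with $C$ and $\rho<1$ depending only on the weights. For $3\le n\le35$ the same holds if $\nu<\cos^n(\pi/2n)$.
\item Let $n$ be arbitrary and $c\ge2\lfloor\sqrt n\rfloor$. Suppose that $\nu>1$, or that $\nu=1$ and the $\HH_i$ are finite-dimensional. Then some network on $c$ copies, with zero biases and orthogonal projections as activations, has an orbit that does not tend to its fixed point $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We use Propositions \ref{fixed}--\ref{deep} below. If some $W_i$ is zero, every network is constant, so assume that none is. The fixed point exists and is unique by Proposition \ref{fixed}. By Theorem \ref{ozf}, it suffices to find a tuple of multipliers in $\mathcal U$.

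For $n=1$ the constant $1$ will do. For $n\ge3$ and $\nu<\cos^n(\pi/2n)$, Proposition \ref{deep} provides positive constants. For $n=2$, combine Propositions \ref{slow} and \ref{two}. For $n\ge36$, combine Propositions \ref{slow} and \ref{deep}, noting that
\[
\frac{\pi}{\sqrt n\cos(\pi/n)}\le\frac{\pi}{6\cos(\pi/36)}<0.526.
\]

2) Let $r=\lfloor\sqrt n\rfloor$. Choose unit vectors $u_i\in\KK_i^r=\HH_i^{2r}\subset\HH_i^c$ such that $\zeta:=\prod_iz_i(u)$ has $|\zeta|\ge1$. Let $\sigma_i$ be the orthogonal projection onto the real plane $\mathbb Cu_i$. On $\KK_i^r$ it is given by $y\mapsto\ip{y}{u_i}u_i$, so $g^k(u_0)=\zeta^ku_0$.
\end{proof}

\begin{corollary}\label{kalman}
Let the $\HH_i$ be finite-dimensional, let $n\le2$ or $n\ge36$, and let $c\ge2\lfloor\sqrt n\rfloor$. The following are equivalent:
\begin{enumerate}
\item every network on $c$ copies has a fixed point that attracts all orbits;
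\item every network on $c$ copies with linear activations and zero biases has this property;
\item $\nu<1$.
\end{enumerate}
\end{corollary}

For convolutional weights no additional copies are needed.

\begin{corollary}
Let $\HH_i=\ell^2(\mathbb Z^d;\R^{N_i})$ with $d\ge1$, and let the $W_i$ commute with translations. If $\nu>1$, some linear network on one copy has an unbounded orbit. Thus, for $n\le2$ and $n\ge36$, the threshold for convergence of all networks on one copy is $\nu=1$.
\end{corollary}

\begin{proof}
Take $u_i$ as above with $|\zeta|>1$, and let $T$ be a nontrivial translation. The maps $J_L\colon\HH_i^c\to\HH_i$, $J_L(x^1,\dots,x^c)=\sum_aT^{aL}x^a$, intertwine the weights, and $\ip{J_Lx}{J_Ly}\to\ip{x}{y}$ as $L\to\infty$. Let $\sigma_i$ project onto the plane $J_L(\mathbb Cu_i)$. In the basis $J_Lu_0,J_L(\I u_0)$, the matrix of the restriction of $g$ to $J_L(\mathbb Cu_0)$ tends to that of multiplication by $\zeta$. Its spectral radius therefore exceeds $1$ for large $L$.
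\end{proof}

\begin{remark}
Theorem \ref{main} reaches beyond every criterion that makes the network nonexpansive in some norm. Let $n=2$, $t>0$, and
\[
W_1=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad W_2=t\begin{pmatrix}-1&3\\3&-1\end{pmatrix}.
\]
In a common orthonormal eigenbasis these matrices are $\diag(4,2)$ and $\diag(2t,-4t)$. For unit vectors $u,v$ written in that basis, put $\alpha=u_1\bar v_1$ and $\beta=u_2\bar v_2$. Then $|\alpha|+|\beta|\le1$ and
\[
|\ip{W_1u}{v}\ip{W_2v}{u}|=t\,|8\alpha^2-12\alpha\beta-8\beta^2|\le8t,
\]
with equality for $\alpha=1$. So $\nu=8t$, and all networks converge for $t<1/8$. Identity activations show that this range is exact. The product of the norms gives only $t<1/16$.

Now take ReLU activations and no biases, and let $P_1,P_2$ be the coordinate projections. On suitable open sets the network has Jacobians $P_2W_2P_1W_1$ and $P_1W_2P_2W_1$. The first sends $e_1$ to $9te_2$, and the second sends $e_2$ to $9te_1$. Hence its Lipschitz constant is at least $9t$ in every norm on $\R^2$, and this exceeds $1$ for $1/9<t<1/8$.
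\end{remark}

We turn to the four propositions used above. The first extends to condition \eqref{cond}, at every depth, the uniqueness statement of \cite{PR}, and bounds the fixed point.

\begin{proposition}\label{fixed}
If $\nu<1$, then for every network $\mathcal F$ consists of a single point $(x_1,\dots,x_n)$, and
\[
\|x_n\|\le\frac1{1-\nu}\sum_{i=1}^n\|b_i\|\prod_{j=i+1}^n\|W_j\|.
\]
\end{proposition}

\begin{proof}
Take $\lambda$ from Lemma \ref{start} with $\gamma=1$, and give $\bigoplus_i\HH_i^c$ the inner product $\sum_i\lambda_i\ip{x_i}{y_i}$. Write $\sigma_i=\prox_{\phi_i}$. Fact \ref{zero} applies to $Tx=(x_i-W_ix_{i-1})_i$ and $Ax=\prod_i(\partial\phi_i(x_i)-b_i)$. As in \cite{CP1}, the zeros of $A+T$ are exactly the points of $\mathcal F$.

Write $x_i=\|x_i\|u_i$ with $\|u_i\|=1$. By \eqref{firm} with $y'=0$, we have $\|x_i\|\le|z_i(u)|\,\|x_{i-1}\|+\|b_i\|$. Chain these inequalities around the cycle, and use $\prod_i|z_i(u)|\le\nu$ and $|z_i(u)|\le\|W_i\|$.
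\end{proof}

The second proposition converts slowly varying certificates into multipliers. Separation is the usual way to study their existence \cite{ZCH,KS}. The new point is that the separating measures have nonnegatively correlated tails, which slow variation forbids.

\begin{proposition}\label{slow}
Let $F\colon[0,\pi]\to\R^n$ be Lipschitz, with $\lambda:=e^F\in\mathcal U$. Assume one of the following:
\begin{enumerate}
\item[(a)] $n=2$ and $F=(f/2,-f/2)$, where $f$ is $1$-Lipschitz;
\item[(b)] $\pi\int_0^\pi|F'|^2\,d\theta\le\eta^2$, where $\eta:=0.53$.
\end{enumerate}
Then $\mathcal U$ contains a tuple of multipliers.
\end{proposition}

\begin{proof}
In case (a) we may assume $|f'|\le L<1$. Indeed, $\mathcal U$ is open, so we can replace $f$ by $Lf$ with $L$ close to $1$.

Suppose that $\mathcal U$ misses the convex cone of tuples of multipliers. By the Hahn--Banach and Riesz theorems, there are finite signed measures $\mu_i$ on $[0,\pi]$ such that $\sum_i\int M_i\,d\mu_i$ is negative for $M\in\mathcal U$ and nonnegative for tuples of multipliers. Since $\chi\lambda\in\mathcal U$ for every positive continuous function $\chi$, the measure $\kappa=-\sum_i\lambda_i\mu_i$ is nonnegative and nonzero. Replace $\mu_1$ by $\mu_1+\kappa/\lambda_1$. As multipliers are nonnegative, we now have, for all $i$ and $l$,
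\begin{equation}\label{dual}
\sum_j\lambda_j\mu_j=0,\qquad\int(1-\cos l\theta)\,d\mu_i\ge0,\qquad\mu_i([0,\pi])\ge0,\qquad\mu_1([0,\pi])>0.
\end{equation}

Let $A_i(\theta):=\mu_i((\theta,\pi])$. It suffices to show that all $A_i$ vanish almost everywhere. For then, by right continuity, the $\mu_i$ are concentrated at $0$, and the last two conditions in \eqref{dual} contradict the first.

By Fubini's theorem, $l\int_0^\pi A_i(\theta)\sin l\theta\,d\theta=\int(1-\cos l\theta)\,d\mu_i\ge0$. The functions $\sin l\theta$ form an orthogonal basis of $L^2(0,\pi)$, so
\begin{equation}\label{gram}
\int_0^\pi A_iA_j\,d\theta\ge0\qquad\text{for all }i,j.
\end{equation}
Put $B:=\sum_i\lambda_iA_i$. The first condition in \eqref{dual} and Fubini's theorem give
\begin{equation}\label{B}
B(\theta)=\sum_i\int_{(\theta,\pi]}\big(\lambda_i(\theta)-\lambda_i(t)\big)\,d\mu_i(t)=-\int_\theta^\pi\sum_i\lambda_i'(s)A_i(s)\,ds.
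\end{equation}
In particular, $B$ is Lipschitz and $B(\pi)=0$.

\emph{Case (a).} Let $D:=\lambda_1A_1-\lambda_2A_2$. Then $B'=f'D/2$ and $B^2-D^2=4A_1A_2$. Wirtinger's inequality for functions on $[0,\pi]$ vanishing at one endpoint reads $\int B^2\le4\int(B')^2$. Together with \eqref{gram} it yields
\[
\int D^2\le\int B^2\le4\int(B')^2\le L^2\int D^2.
\]
Hence $B=D=0$ almost everywhere, and the same holds for $A_1$ and $A_2$.

\emph{Case (b).} The curve $F$ has length at most $\eta$, so there is $\theta_0$ with $|F(\theta)-F(\theta_0)|\le\eta/2$ for all $\theta$. Put $X_i:=\lambda_i(\theta_0)A_i$ and $\ell:=e^{F-F(\theta_0)}$. Then $B=\sum_i\ell_iX_i$, and
\[
|\ell-(1,\dots,1)|\le e^{\eta/2}-1,\qquad|\ell'|\le e^{\eta/2}|F'|.
\]
With norms taken in $L^2$, \eqref{B} gives $\|B\|\le\sqrt\pi\,\|\ell'\|\,\|X\|\le\eta e^{\eta/2}\|X\|$. By \eqref{gram},
\[
\|X\|\le\Big\|\sum_iX_i\Big\|\le\|B\|+(e^{\eta/2}-1)\|X\|\le\big((1+\eta)e^{\eta/2}-1\big)\|X\|.
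\]
Since $1.53\,e^{0.265}<1.995$, we conclude that $X=0$.
\end{proof}

For two layers, condition \eqref{cond} supplies precisely the Lipschitz constant required in (a).

\begin{proposition}\label{two}
If $n=2$ and $\nu<1$, then $(e^{f/2},e^{-f/2})\in\mathcal U$ for some $1$-Lipschitz function $f$.
\end{proposition}

\begin{proof}
Fix $\gamma\in(\sqrt\nu,1)$. For real $\theta$ and $f$ put $\lambda=(e^{f/2},e^{-f/2})$ and
\[
Q(\theta,f,p):=\sum_{i=1}^2\lambda_i\big(\re(e^{-\I\theta/2}z_i)-\gamma m_i\big).
\]
Let $\Omega$ be the closed set of pairs $(\theta,f)$ for which $Q\le0$ on $\ZZ$. For such a pair, $\lambda$ is a certificate at $\theta$. By Lemma \ref{start}, $\Omega$ contains a point $(0,f_0)$.

We claim that for every $(\theta,f)\in\Omega$ there is a sign $\varepsilon=\pm1$ such that $(\theta+t,f-\varepsilon t)\in\Omega$ for all small $t>0$. Let $N$ be the convex set of $p\in\ZZ_1$ with $Q(\theta,f,p)=0$. If $N$ is empty, the claim follows by continuity. Otherwise let $p\in N$, and write $\lambda_ie^{-\I\theta/2}z_i=s_i+\I w_i$ with $s_i,w_i$ real. The point $p$ maximizes $Q$ over $\ZZ$. Differentiating along \eqref{Z2} and \eqref{Z3} therefore gives
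\[
s_1+s_2=2\gamma\lambda_1m_1=2\gamma\lambda_2m_2=:2s,\qquad w_1=w_2=:w.
\]
Here $s>0$, because $m_1+m_2=1$. Write $s_1=s+y$ and $s_2=s-y$. By \eqref{Z1},
\[
|s^2-(y+\I w)^2|=|s_1+\I w|\,|s_2-\I w|=|z_1z_2|<\gamma^2m_1m_2=s^2.
\]
Thus $\re(y+\I w)^2>0$, that is, $|w|<|y|$.

At $p$ we have $\partial_\theta Q=w$ and $\partial_fQ=y$. Since $N$ is connected and $y$ does not vanish on it, $y$ has a constant sign $\varepsilon$ there. So $\partial_\theta Q-\varepsilon\,\partial_fQ=w-|y|<0$ on $N$, and Fact \ref{danskin} proves the claim.

Consider the numbers $T\le\pi$ for which some $1$-Lipschitz function on $[0,T]$ starts at $f_0$ and has its graph in $\Omega$. By the Arzel\`a--Ascoli theorem there is a largest one, and by the claim it is $\pi$.
\end{proof}

For more layers we choose the best certificate at each frequency. The bound on its variation improves with the depth.

\begin{proposition}\label{deep}
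Let $n\ge3$, let all $W_i$ be nonzero, and let $\nu<1$.
\begin{enumerate}
\item If $\nu<\cos^n(\pi/2n)$, then $\mathcal U$ contains a constant vector with positive entries.
\item For every $\varepsilon>0$ there is a piecewise linear $F$ with $e^F\in\mathcal U$ and
\[
\pi\int_0^\pi|F'|^2\,d\theta\le\frac{\pi^2}{n\cos^2(\pi/n)}+\varepsilon.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $\lambda\in(0,\infty)^n$ put $t_i=(\lambda_i/\lambda_{i-1})^{1/2}$. The vector $t$ ranges over all positive vectors with product $1$, and determines $\lambda$ up to a scalar. Define the continuous function
\begin{equation}\label{h}
h(\varphi,\lambda):=\max_{p\in\ZZ\setminus\{0\}}\frac{\sum_i\lambda_i\re(e^{-\I\varphi}z_i)}{\sum_i\lambda_im_i}=\max_{p\in\ZZ_1}\sum_it_i\re(e^{-\I\varphi}z_i),
\end{equation}
where the equality follows from \eqref{Z2} with $a_i=\sqrt{\lambda_i}$. Then $\lambda$ is a certificate at $\theta$ if and only if $h(\theta/n,\lambda)<1$. Vectors supported in layers $i-1$ and $i$ show that $h\ge t_i\|W_i\|/2$. Hence $h(\varphi,\cdot)$ attains a minimum $\gamma>0$.

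\emph{Step 1: minimizers.} Let $\lambda$ be a minimizer. We show that there is a real $\tau$ with $|\tau|\le\tan(\pi/n)$ such that $\ZZ$ contains the point
\begin{equation}\label{crit}
m_i=1/\lambda_i,\qquad z_i=e^{\I\varphi}\gamma(1+\I\tau)/\lambda_i\qquad(i=1,\dots,n).
\end{equation}
By \eqref{Z1}, this implies $\gamma\le\nu^{1/n}$.

Write $t_ie^{-\I\varphi}z_i=s_i+\I w_i$, and let $N$ be the compact convex set of maximizers on the right of \eqref{h}. Suppose that the vector $s$ is nonconstant at every point of $N$. Separation gives $d\in\R^n$ with $\sum_id_i=0$ and $\sum_id_is_i<0$ on $N$. By Fact \ref{danskin}, replacing $t_i$ by $t_ie^{\delta d_i}$ with small $\delta>0$ would lower $h$. So some point of $N$ has $s_i=\gamma/n$ for all $i$.

This point maximizes $\sum_i(s_i-\gamma m_i)$ over $\ZZ$. Differentiating along \eqref{Z2} gives $s_i+s_{i+1}=2\gamma m_i$, so $m_i=1/n$. Differentiating along \eqref{Z3} shows that the $w_i$ have a common value, which we write as $\gamma\tau/n$. Applying \eqref{Z3} with all $\psi_i$ equal to $2\pi/n$, or all equal to $-2\pi/n$, gives $\cos(2\pi/n)+|\tau|\sin(2\pi/n)\le1$. This says that $|\tau|\le\tan(\pi/n)$. Finally, \eqref{Z2} with $a_i=\sqrt{n/\lambda_i}$ produces \eqref{crit}.

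\emph{Step 2: proof of 1).} Let $\lambda$ be a minimizer for $\varphi=\pi/2n$. The function $h(\cdot,\lambda)$ is the support function of the planar set $\{\sum_it_iz_i\mid p\in\ZZ_1\}$. It is even and $2\pi/n$-periodic, so it equals $\gamma$ at every odd multiple of $\pi/2n$. The set therefore lies in a regular $2n$-gon of inradius $\gamma$, and $h(\cdot,\lambda)\le\gamma/\cos(\pi/2n)<1$.

\emph{Step 3: comparison of two frequencies.} For $G\in\R^n$ with $\sum_iG_i=0$, let
\[
\Gamma(G):=\sup_{a\in(0,\infty)^n}\frac{\sum_ie^{G_i}a_{i-1}a_i}{\sum_ie^{G_i}a_i^2}.
\]
The choice $a=e^{-G/2}$ gives $\Gamma(G)\ge\frac1n\sum_ie^{(G_i-G_{i-1})/2}$. This lower bound is convex in $G$ and attains its minimum $1$ only at $G=0$. Hence $\Gamma\ge1$, and $\Gamma(G)\to1$ forces $G\to0$.

For small $G$ choose instead $a_i=1-(G_1+\dots+G_i)$. Then $a_{i-1}-a_i=G_i$ cyclically, so $\sum_ia_iG_i=-|G|^2/2$. The numerator exceeds the denominator by $\sum_ie^{G_i}a_iG_i=|G|^2/2+O(|G|^3)$, and the denominator is $n+O(|G|)$. Therefore
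\begin{equation}\label{Gamma}
\log\Gamma(G)\ge\frac{|G|^2}{2n}-O(|G|^3).
\end{equation}
Here and below $n$ is fixed.

Let $L$ be a large integer and $\delta=\pi/(nL)$. For $k=0,\dots,L$, apply Step 1 at $\varphi=k\delta$. We obtain $\gamma_k$, $\tau_k$ and a minimizer $e^{F^k}$, normalized by $\sum_iF^k_i=0$. We take $F^0$ independent of $L$. At $\varphi=0$, conjugation reverses the sign of $\tau$ in \eqref{crit}. At $\varphi=\pi/n$, so does conjugation followed by multiplication of $z$ by $e^{2\pi\I/n}$. By convexity of $\ZZ$ we may therefore take $\tau_0=\tau_L=0$.

Put $G^k=F^{k+1}-F^k$. Transform the point \eqref{crit} for $k$ by \eqref{Z2}, and insert it in the quotient defining $h((k+1)\delta,e^{F^{k+1}})=\gamma_{k+1}$. Then do the same with $k$ and $k+1$ exchanged. For large $L$ this gives
\begin{align*}
\gamma_k(\cos\delta+\tau_k\sin\delta)\,\Gamma(G^k)&\le\gamma_{k+1},\\
\gamma_{k+1}(\cos\delta-\tau_{k+1}\sin\delta)\,\Gamma(-G^k)&\le\gamma_k.
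\end{align*}
Multiply these inequalities. Since $-\log(\cos\delta+\tau\sin\delta)=-\tau\delta+(1+\tau^2)\delta^2/2+O(\delta^3)$, we get
\begin{equation}\label{chord}
\log\Gamma(G^k)+\log\Gamma(-G^k)\le(\tau_{k+1}-\tau_k)\delta+\frac{\delta^2}{\cos^2(\pi/n)}+O(\delta^3),
\end{equation}
uniformly in $k$.

\emph{Step 4: proof of 2).} The right side of \eqref{chord} tends to $0$ uniformly as $L\to\infty$, so $\max_k|G^k|\to0$. Apply \eqref{Gamma} and sum over $k$. The terms $\tau_{k+1}-\tau_k$ cancel, leaving
\[
\frac{1-o(1)}{n}\sum_k|G^k|^2\le\frac{L\delta^2}{\cos^2(\pi/n)}+O(L\delta^3).
\]
Let $F$ be the piecewise linear function with $F(k\pi/L)=F^k$. Then
\[
\pi\int_0^\pi|F'|^2\,d\theta=L\sum_k|G^k|^2\le\frac{\pi^2}{n\cos^2(\pi/n)}+o(1).
\]
These curves start at $F^0$ and have bounded length, so they stay in a fixed compact set. By uniform continuity, $h(\theta/n,e^{F(\theta)})\le\max_k\gamma_k+o(1)\le\nu^{1/n}+o(1)$ uniformly in $\theta$. Hence $e^F\in\mathcal U$ for large $L$.
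\end{proof}

Our last proposition shows that Corollary \ref{kalman} fails for $c=1$, even with one layer. As in \cite{SC,KS}, the nonlinearity is obtained by interpolating a periodic orbit.

\begin{proposition}
There is $W\in\R^{4\times4}$ such that $PW$ has spectral radius less than $1$ for every linear $P\in\mathcal A(\R^4)$, while some network $x\mapsto\sigma(Wx+b)$ has an orbit of period five.
\end{proposition}

\begin{proof}
Let $\theta_j=2\pi j/5$ and $W=(1-\varepsilon)R$ with small $\varepsilon>0$, where
\[
R=R_1\oplus R_2,\qquad R_j=\begin{pmatrix}\cos\theta_j&-\frac34\sin\theta_j\\[2pt]\frac43\sin\theta_j&\cos\theta_j\end{pmatrix}.
\]

\emph{Linear activations.} The symmetric part $S_j$ of $R_j$ has eigenvalues $\cos\theta_j\pm\frac7{24}\sin\theta_j$, so $0\preceq S_1\preceq I$ and $-I\preceq S_2\preceq0$. The skew part $K_j$ has norm $\frac{25}{24}\sin\theta_j<1$. The exterior square $\wedge^2R$ is the orthogonal sum of $\det R_1=1$, $\det R_2=1$ and $R_1\otimes R_2$. The last block has symmetric part $S_1\otimes S_2+K_1\otimes K_2\preceq I$.

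Let $\zeta$ be an eigenvalue of $PR$, equivalently of $P^{1/2}RP^{1/2}$. If $\zeta$ is real with unit eigenvector $e$, then $\zeta=\ip{RP^{1/2}e}{P^{1/2}e}\in[-1,1]$. Otherwise let $e,e'$ be an orthonormal basis of the corresponding real invariant plane, and let $\xi=P^{1/2}e\wedge P^{1/2}e'$. Then $|\zeta|^2=\ip{(\wedge^2R)\xi}{\xi}\le\|\xi\|^2\le1$. So $PW$ has spectral radius at most $1-\varepsilon$.

\emph{The cycle.} For $k$ modulo $5$ let
\[
x_k=\big(\cos k\theta_1,\tfrac43\sin k\theta_1,\cos k\theta_2,\tfrac43\sin k\theta_2\big)^\top,\qquad T_0=x_0x_0^\top-\tfrac52\diag\big(1,-\tfrac9{16},1,-\tfrac9{16}\big).
\]
Then $Rx_k=x_{k+1}$. The number $c_k=\cos k\theta_1+\cos k\theta_2$ equals $2$ for $k=0$ and $-1/2$ otherwise. Hence
\[
\ip{T_0(x_k-x_l)}{x_k-x_l}=(c_k-c_l)^2-\tfrac52(c_{2k}+c_{2l}-2c_{k+l})\in\{0,\tfrac{25}2\}.
\]
The average $\frac15\sum_{j=0}^4R^jT_0R^{-j}$ commutes with $R$. It is therefore block diagonal, as $R_1$ and $R_2$ have no common eigenvalue. Both diagonal blocks of $T_0$ equal $\diag(-\frac32,\frac{45}{32})$, and each $R_j$ is conjugate to a rotation of order five by a diagonal matrix. So the average is $-\frac3{64}I$. Consequently $T=I+\frac{128}3T_0$ has average $-I$, and $\ip{T(x_k-x_l)}{x_k-x_l}>0$ for $k\neq l$.

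Put $d_k=Tx_k$ and $\psi_k=\frac12\ip{Tx_k}{x_k}$. The last inequality says that
\begin{equation}\label{interp}
\psi_l>\psi_k+\ip{d_k}{x_l-x_k}\qquad(k\ne l).
\end{equation}
The $5$-periodic sequence
\[
y_k:=-\varepsilon\sum_{j\ge0}W^jd_{k-j}=-\varepsilon\sum_{j\ge0}(1-\varepsilon)^jR^jTR^{-j}x_k
\]
satisfies $y_k+\varepsilon d_k=Wy_{k-1}$, and $y_k\to x_k$ as $\varepsilon\to0$. For small $\varepsilon$ the $y_k$ are distinct, and \eqref{interp} holds with $y$ in place of $x$. The convex function $\phi(x)=\varepsilon\max_k(\psi_k+\ip{d_k}{x-y_k})$ then has $\varepsilon d_k\in\partial\phi(y_k)$, so $y_k=\prox_\phi(Wy_{k-1})$. Choose $b$ with $-b\in\partial\phi(0)$ and let $\sigma=\prox_{\phi+\ip{b}{\cdot}}$. Then $\sigma\in\mathcal A(\R^4)$ and $\sigma(Wy_{k-1}+b)=y_k$.
\end{proof}

\begin{remark}
We have not decided whether $\nu<1$ implies convergence for $3\le n\le35$. For these depths Theorem \ref{main} leaves open the range $\cos^n(\pi/2n)\le\nu<1$, whose left end always exceeds $0.64$. We have also not found the exact condition for matrices on a single copy. Finally, the necessity statements use activations that mix coordinates. For one fixed coordinatewise activation, such as ReLU, Theorem \ref{main} gives only a sufficient condition.
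\end{remark}

\end{document}
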